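# Evaluation Complexity Theorems by a Restarted Averaging Method for Asymptotically Nonexpansive Mappings in the Intermediate Sense in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a self-mapping of a convex subset of a real Hilbert space such that

$$\|S^nx-S^ny\|\le(1+\gamma_n)\|x-y\|+\beta_n$$

for two null sequences $\{\gamma_n\}$ and $\{\beta_n\}$. No continuity is assumed. Let $m(t)$ be the last index $n$ with $\beta_n>t$. Suppose that $\sum\gamma_n<\infty$ and that the orbit of the starting point stays within distance $D$ of it. For $0<\varepsilon\le D$, we give a method that finds a point $x$ with $\|Sx-x\|\le\varepsilon$ after at most

$$M\Big(\frac D\varepsilon+\int_{\varepsilon/M}^{D}m(t)\,\frac{dt}t\Big)$$

evaluations of $S$, where $M$ depends only on $\{\gamma_n\}$. The method is told neither $D$ nor the two sequences. On the unit ball of $\ell^2$, and for every nonincreasing $\{\beta_n\}$, no deterministic or randomized method can improve this bound except in the two occurrences of $M$. Under the hypotheses of a theorem of Naraghirad, Wong and Yao, and with the sequences known, a bound of the same form is attained by points converging strongly to the nearest fixed point that solves a monotone variational inequality.

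**Keywords:** Asymptotically nonexpansive mapping in the intermediate sense; Approximate fixed point; Cesàro mean; Oracle complexity; Variational inequality; Strong convergence.

**AMS subject classifications.** 47H09, 47J26, 68Q25.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty and convex, and $S:C\to C$ has fixed point set $F(S)$. Following Sahu, Xu and Yao [17], $S$ is *asymptotically nonexpansive in the intermediate sense* when

$$\|S^nx-S^ny\|^2\le(1+\gamma_n)\|x-y\|^2+c_n,\qquad\forall x,y\in C,\ n\ge1,\tag{1}$$

for nonnegative null sequences $\{\gamma_n\}$ and $\{c_n\}$. With $\beta_n=\sqrt{c_n}$, this implies

$$\|S^nx-S^ny\|\le(1+\gamma_n)\|x-y\|+\beta_n,\qquad\forall x,y\in C,\ n\ge1.\tag{2}$$

Condition (2) describes the nearly asymptotically nonexpansive mappings of Sahu [16]. It contains the class of Goebel and Kirk [8], where $\beta_n=0$, and the class of Bruck, Kuczumow and Reich [5], where $\gamma_n=0$. For $t>0$ put

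$$m(t)=\max\{n\ge1:\beta_n>t\},\qquad g(t)=\max\{n\ge1:\gamma_n>t\},$$

with $\max\emptyset=0$. We call $\|Sx-x\|$ the *residual* of $x$. The cost of a method is its number of evaluations of $S$, so that computing $S^nx$ costs $n$.

For a monotone Lipschitz mapping $A:C\to H$, let $VI(C,A)$ be the set of $u\in C$ with $\langle Au,v-u\rangle\ge0$ for all $v\in C$. Naraghirad, Wong and Yao [12] proved that a hybrid extragradient-like method converges strongly to a point of $F(S)\cap VI(C,A)$. They assume that this set is nonempty and bounded, that $C$ is closed, and that $S$ is uniformly continuous and satisfies (1) with $\sum\gamma_n<\infty$. Ge [7] removed boundedness assumptions from related results. These theorems do not say how much work a prescribed accuracy requires, even when $A=0$.

For nonexpansive $S$ the answer is known. Halpern's iteration reaches residual $\varepsilon$ in $O(1/\varepsilon)$ evaluations [11, 15], and this order is optimal [14]. Recent extensions to expansive mappings [3, 6] rely on a Lipschitz condition for $S$ itself. Explicit bounds for Mann-type iterations are available when $\beta_n=0$ and $\sum\gamma_n<\infty$ [10]. To our knowledge, the optimal cost in the presence of additive errors has not been determined. The difficulty is that only the powers beyond $m(\varepsilon)$ are controlled at accuracy $\varepsilon$. Using such a power in each of $1/\varepsilon$ iterations would cost $m(\varepsilon)/\varepsilon$.

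We show that this product can be replaced by a sum. For summable $\{\gamma_n\}$ and nonincreasing $\{\beta_n\}$, the optimal cost on the unit ball of $\ell^2$ is

$$\frac1\varepsilon+\int_\varepsilon^1m(t)\,\frac{dt}t,$$

up to constant factors in front and in $\varepsilon$. Theorem 1 and Corollary 3 give the upper bound, and Theorem 2 gives the lower bound. For an arbitrary null sequence $\{\gamma_n\}$, the upper bound holds with $\varepsilon^{-1-\theta}$ in place of $1/\varepsilon$, for each $\theta>0$. Corollary 5 returns to the problem of [12]. We make no attempt to optimize the constants, which are large.

Several ingredients are classical. That powers act almost affinely on means of late orbit segments is the idea behind the nonlinear ergodic theorem [1, 4]. Repeatedly replacing an orbit by a centre goes back to [9]. Our lower bound uses chain constructions [13], random orthonormal frames [18], and a Lipschitz retraction of the ball onto the sphere [2].

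## 2. Complexity theorems

We use two identities. If $\bar u$ is the mean of a finite family $\{u_i\}$ in $H$, and $\operatorname{av}$ denotes the arithmetic mean, then

$$\|y-\bar u\|^2=\operatorname{av}_i\|y-u_i\|^2-\tfrac12\operatorname{av}_{i,k}\|u_i-u_k\|^2,\qquad\forall y\in H.\tag{3}$$

For any four points of $H$,

$$\|v-w\|^2+\|v'-w'\|^2=\|v-w'\|^2+\|w-v'\|^2-2\langle v-v',w-w'\rangle.\tag{4}$$

For an integer $h\ge1$, a real number $s$ and $\delta>0$, let $E(h,s,\delta)$ be the set of $x\in C$ such that

$$\|S^hx-x\|^2\le sh^2\quad\text{and}\quad\|S^ix-x\|^2\le si^2+\delta h^2\quad(1\le i\le h).$$

Membership can be tested with $h$ evaluations. The set is empty if $s<0$, and it increases with $\delta$. One may think of $s$ as the squared speed of the orbit and of $\delta$ as an allowance for oscillation. The method reduces $h$ to $1$ while keeping $s$ small.

**Theorem 1.** *Let $C$ be a nonempty convex subset of a real Hilbert space, let $S:C\to C$ satisfy (2), and let $x_0\in C$. Assume that*

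(i) $\|S^nx_0-x_0\|\le D$ *for all $n\ge1$;*

(ii) $0<\varepsilon\le D$ *and* $0\le\theta\le1/2$.

*Set $K=10^7$ and*

$$\begin{aligned}\sigma_j&=2^{-\theta j}\varepsilon^2/8,\\ J&=\min\{j\ge1:\|S^ix_0-x_0\|^2\le3\cdot4^j\sigma_j\ \text{ for }1\le i\le2^j\},\\ \tau_j&=(2^{-j/2}+1/J+\theta)\,\sigma_j.\end{aligned}$$

*Start with $(x,j,s,\delta)=(x_0,J,3\sigma_J,3\sigma_J)$ and $\ell=2^J$. While $j\ge1$, perform the following trial. Put*

$$h=2^j,\qquad u_n=S^nx,\qquad a_r=3(r+1)\ell,\qquad z_r=\frac1h\sum_{i=0}^{h-1}u_{a_r+i},$$

*and apply the first applicable rule, using the least admissible index.*

(a) *If $u_n\in E(h,s-\delta,3\delta)$ for some $\ell\le n\le a_K+2h$, replace $(x,j,s,\delta)$ by*
$$(u_n,\ j,\ s-\delta,\ 3\delta).$$

(b) *If $S^\ell z_r\in E(h/2,s+\delta/3,\delta/3)$ for some $0\le r<K$, replace $(x,j,s,\delta)$ by*
$$\big(S^\ell z_r,\ j-1,\ s+\delta/3,\ \max\{\delta/3,\tau_{j-1}\}\big).$$

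(c) *Otherwise, double $\ell$.*

*After* (a) *or* (b), *reset $\ell$ to $2^j$.*

*Then the method stops at a point $x$ with $\|Sx-x\|\le\varepsilon$. It evaluates $S$ at most*

$$M_0\Big[\Big(\frac D\varepsilon\Big)^{1+\theta}+\int_{\kappa\varepsilon}^Dm(t)\,\frac{dt}t+\Lambda\,g\big(\kappa(\theta+1/\Lambda)\big)\Big]\tag{5}$$

*times, where $M_0$ is an absolute constant, $\kappa=10^{-8}$ and $\Lambda=2+2\log_2(D/\varepsilon)$.*

*Proof.* The condition defining $J$ holds as soon as $2^{(2-\theta)j}\ge\frac83(D/\varepsilon)^2$. Hence $J$ exists, and

$$2^J\le4(D/\varepsilon)^{1+\theta},\qquad J\le\Lambda.\tag{6}$$

Call $j$ the *level*, and call an application of (a) or (b) a *move*. The argument has six steps.

**Step 1.** We claim that, at level $j$, the state always satisfies

$$x\in E(2^j,s,\delta),\qquad\delta\ge\tau_j,\qquad s\ge0,\qquad s+\delta/2\le8\sigma_j.\tag{7}$$

The first two properties hold initially and are preserved by the rules. The first implies the third.

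Rule (a) leaves $s+\delta/2$ unchanged. Rule (b), applied at level $i+1$, increases it by at most $\tau_i/2$. Since $1-2^{-\theta}\ge\theta/2$,

$$\sum_{i=j}^{J-1}\tau_i\le\Big(\frac1{1-2^{-1/2}}+1+2\Big)\sigma_j\le7\sigma_j.$$

Therefore $s+\delta/2\le\frac92\sigma_J+\frac72\sigma_j\le8\sigma_j$.

In particular, if level $0$ is reached, then $\|Sx-x\|^2\le s\le8\sigma_0=\varepsilon^2$.

**Step 2.** Let $\nu_j$ be the number of moves made at level $j$. We claim that

$$\sum_{i=j}^J\nu_i\le3(J-j+1),\qquad\sum_{i=1}^j\nu_i\le5j\qquad(1\le j\le J).\tag{8}$$

Rule (a) triples $\delta$. Rule (b) divides $\delta$ by at most three, and is used at most once per level. By (7), $\delta\le16\sigma_i$ at level $i$.

If $F$ moves of type (a) have been made at levels $J,\dots,j$, it follows that

$$3\sigma_J\,3^{F-(J-j)}\le16\sigma_j\le16\cdot2^{(J-j)/2}\sigma_J.$$

Thus $F\le2(J-j+1)$, which gives the first inequality.

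On entering level $j$ we have $\delta\ge\tau_j\ge2^{-j}\sigma_0$. If $F$ moves of type (a) are made afterwards, then $2^{-j}3^{F-(j-1)}\le16$. Thus $F\le4j$, which gives the second inequality.

In Steps 3–5 we fix one trial, put $\eta=10^{-4}\delta h^2$, and suppose that

$$\|S^ny-S^ny'\|^2\le\|y-y'\|^2+\eta\quad\text{whenever }n\ge\ell\text{ and }\|y-y'\|\le9h\sqrt{s+\delta}.\tag{9}$$

We shall show that such a trial ends in a move. Recall that $h$ is even and $\ell\ge h$.

**Step 3.** Put $\rho=\sqrt{s+8\delta}$. We claim that, for every $n\ge\ell$,

$$\begin{aligned}\|u_{n+h}-u_n\|^2&\le sh^2+\eta,\\ \|u_{n+i}-u_n\|^2&\le si^2+2\delta h^2&&(0\le i\le h),\\ \|u_{n+i}-u_n\|&\le\rho\,i&&(i\ge h/2).\end{aligned}\tag{10}$$

The first two lines follow from $x\in E(h,s,\delta)$ and (9). The second line implies the third for $h/2\le i\le h$. Every larger integer is a sum of integers in this range, so the triangle inequality completes the claim.

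Consequently, any $3h$ consecutive points $u_n$ with indices at least $\ell$ have diameter at most $3h\rho\le9h\sqrt{s+\delta}$. Thus (9) applies on their convex hull.

**Step 4.** Suppose that rule (a) does not apply. Let $V(a)$ be the mean of $\|u_i-u_k\|^2$ over all integers $i,k\in[a-h,a+2h)$. We claim that

$$V(a_r)-V(a_{r+1})\le10^{-3}\delta h^2\quad\text{for some }0\le r<K.\tag{11}$$

For $i\le h$ we have $si^2+2\delta h^2\le(s-\delta)i^2+3\delta h^2$. By (10), the failure of (a) therefore means that

$$\|u_{n+h}-u_n\|^2>(s-\delta)h^2\qquad(\ell\le n\le a_K+2h).\tag{12}$$

We deduce that the orbit is nearly straight. Put $b=a_K-2h$ and

$$w_k=u_{b+(k+1)h/2}-u_{b+kh/2}\qquad(0\le k\le9).$$

By (10) and (12), $\|w_k\|\le\rho h/2$ and $\|w_k+w_{k+1}\|^2>(s-\delta)h^2$. The parallelogram law gives

$$\|w_k-w_{k+1}\|^2\le9\delta h^2,\qquad\sum_{k=0}^9\|w_k\|^2\ge\tfrac52(s-\delta)h^2.$$

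Since $\sum_{0\le k<l\le9}(l-k)^2=825$, we obtain

$$\|u_{b+5h}-u_b\|^2=10\sum_k\|w_k\|^2-\sum_{k<l}\|w_k-w_l\|^2\ge25h^2(s-298\delta).$$

Write $\|u_{b+5h}-u_b\|=5h\rho'$. Then $0\le\rho'\le\rho$ and

$$\rho(\rho-\rho')\le\rho^2-\rho'^2\le306\delta.$$

Let $b+h\le i\le k<b+4h$. Applying the last line of (10) to the index pairs $(b,i)$ and $(k,b+5h)$ yields

$$\|u_k-u_i\|\ge\rho(k-i)-5h(\rho-\rho').$$

If $d\ge X-Y$ and $X\ge0$, then $d^2\ge2Xd-X^2\ge X^2-2XY$. Hence

$$\|u_k-u_i\|^2\ge\rho^2(k-i)^2-30h^2\rho(\rho-\rho')\ge s(k-i)^2-9180\,\delta h^2.$$

This covers every pair occurring in $V(a_K)$. For every pair occurring in $V(a_0)$, (10) gives

$$\|u_k-u_i\|^2\le s(k-i)^2+72\,\delta h^2.$$

The terms involving $s$ cancel on averaging, so $V(a_0)-V(a_K)\le10^4\delta h^2$. As $K=10^7$, (11) follows.

**Step 5.** We claim that the index $r$ in (11) satisfies the test in rule (b).

Put $a=a_r$, $z=z_r$ and $\lambda=10^{-3}\delta h^2+2\eta$. Let $\ell\le n\le2\ell$. Since $a_{r+1}-(a+n)\ge\ell$, (9) gives $V(a_{r+1})\le V(a+n)+\eta$. By (9) and (11), the numbers

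$$\|u_i-u_k\|^2+\eta-\|u_{i+n}-u_{k+n}\|^2,\qquad i,k\in[a-h,a+2h),$$

are nonnegative and have mean at most $\lambda$.

Let $\bar u_t=h^{-1}\sum_{i=0}^{h-1}u_{t+i}$, so that $z=\bar u_a$. Let $d(t,t')$ be the mean of $\|u_i-u_k\|^2$ over $i\in[t,t+h)$ and $k\in[t',t'+h)$. For $t,t'\in[a-h,a+h]$, these pairs form one ninth of the pairs above. Therefore

$$-\eta\le d(t,t')-d(t+n,t'+n)\le9\lambda-\eta.\tag{13}$$

From (3), (9), (13) and $\eta\le\lambda$, we get

$$\|S^nz-\bar u_{t+n}\|^2\le\|z-\bar u_t\|^2+5\lambda.\tag{14}$$

Identity (3) also gives $\|\bar u_t-\bar u_{t'}\|^2=d(t,t')-\frac12d(t,t)-\frac12d(t',t')$. Hence, by (13),

$$\|\bar u_{t+n}-\bar u_{t'+n}\|^2\ge\|\bar u_t-\bar u_{t'}\|^2-9\lambda.\tag{15}$$

Fix $1\le i\le h$ and put

$$v=S^\ell z,\qquad w=S^{\ell+i}z,\qquad v'=\bar u_{a+\ell},\qquad w'=\bar u_{a+\ell+i}.$$

By (14) with $t=a$, both $\|v-v'\|^2$ and $\|w-w'\|^2$ are at most $5\lambda$. Now use (14) with $(n,t)=(\ell,a+i)$ and $(\ell+i,a-i)$, and (15) with $(n,t,t')=(\ell,a,a+i)$:

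$$\begin{aligned}\|v-w'\|^2&\le\|z-\bar u_{a+i}\|^2+5\lambda,\\ \|w-v'\|^2&\le\|z-\bar u_{a-i}\|^2+5\lambda,\\ \|v'-w'\|^2&\ge\|z-\bar u_{a+i}\|^2-9\lambda.\end{aligned}$$

Substituting in (4), we find $\|v-w\|^2\le\|z-\bar u_{a-i}\|^2+29\lambda$. Moreover,

$$z-\bar u_{a-i}=\frac1h\sum_{k=a-i}^{a-1}(u_{k+h}-u_k),$$

whose squared norm is at most $si^2+\eta$ by the first line of (10). Thus

$$\|S^iv-v\|^2\le si^2+30\lambda\le si^2+\frac\delta3\Big(\frac h2\Big)^2.$$

This shows that $v\in E(h/2,s+\delta/3,\delta/3)$, as claimed.

**Step 6.** We prove termination and (5). Put

$$m_j=m(\kappa\varepsilon2^{j/4}),\qquad g_*=g\big(\kappa(\theta+1/J)\big).$$

We first check that (9) holds at level $j$ whenever $\ell>\max\{m_j,g_*\}$. Let $\omega=\tau_j/\sigma_j$ and $R=36h\sqrt{\sigma_j}$. By (7), $9h\sqrt{s+\delta}\le R$. Also $\omega<3$ and $\omega R\ge\varepsilon2^{j/4}$. For $n\ge\ell$ we therefore have $\gamma_n\le\kappa\omega$ and $\beta_n\le\kappa\omega R$. If $\|y-y'\|\le R$, then (2) gives

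$$\|S^ny-S^ny'\|^2\le\big(\|y-y'\|+2\kappa\omega R\big)^2\le\|y-y'\|^2+5\kappa\omega R^2.$$

The last term equals $6480\,\kappa\tau_jh^2$, which is at most $\eta$. This proves (9).

A trial costs at most $6K\ell$ evaluations. Since $\ell$ doubles until a move occurs, Steps 3–5 show that each move at level $j$, including the trials preceding it, costs at most $24K(2^j+m_j+g_*)$. By Step 2 the method stops.

The first inequality in (8) gives $\sum_j\nu_j2^j\le12\cdot2^J$. The second gives $\sum_j\nu_j\le5J$. Since $m_j$ is nonincreasing in $j$, it also gives, on summing by parts,

$$\sum_{j=1}^J\nu_jm_j\le5\sum_{j=1}^Jm_j\le\frac{20}{\ln2}\int_{\kappa\varepsilon}^{\kappa\varepsilon2^{J/4}}m(t)\,\frac{dt}t.$$

By (6), the upper limit is at most $D$ and $Jg_*\le\Lambda g(\kappa(\theta+1/\Lambda))$. Finding $J$ costs $2^J$ evaluations. Adding these estimates proves (5). $\square$

We turn to lower bounds. Let $\mathbb B$ be the closed unit ball of $\ell^2$. A *method with $N$ evaluations* successively chooses $N$ query points in $\mathbb B$, receives the value of $S$ at each, and outputs a point of $\mathbb B$. Each choice may be any Borel function of the earlier answers and of a random seed.

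**Theorem 2.** *There is an absolute constant $M_1$ with the following property. Let $\{\beta_n\}$ be a nonincreasing null sequence and let $0<\varepsilon\le1/M_1$. Let $\mathcal S$ be the class of Lipschitz mappings $S:\mathbb B\to\mathbb B$ that have a unique fixed point and satisfy (1) with $\gamma_n=0$ and $c_n=\beta_n^2$.*

*Suppose that, for every $S\in\mathcal S$, a method with $N$ evaluations outputs a point of residual at most $\varepsilon$ with probability at least $1/2$. Then*

$$N+1\ge\frac1{M_1}\Big(\frac1\varepsilon+\int_{M_1\varepsilon}^1m(t)\,\frac{dt}t\Big).\tag{16}$$

*Proof.* Write $\ell^2=X\oplus Z$, where $X$ has a finite dimension $d$ to be chosen. Let $p_1\ge\dots\ge p_Q>0$ satisfy $\sum p_i^2\le1$, and put

$$\zeta=\frac1{2Q},\qquad\phi(t)=\min\{1,\max\{t-\zeta,0\}\}.$$

For an orthonormal frame $e_1,\dots,e_Q$ in $X$, define

$$\phi_i(x)=\phi\Big(\frac{\langle x,e_i\rangle}{p_i}\Big),\qquad Bx=p_1e_1+\sum_{i=1}^{Q-1}p_{i+1}\phi_i(x)\,e_{i+1}.$$

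The mapping $B:X\to X$ is nonexpansive, and $B^Q$ has the constant value

$$q=\sum_{i=1}^Q\big(1-(i-1)\zeta\big)p_ie_i.$$

In particular, $Bq=q$ and $\langle q,e_i\rangle\ge p_i/2$.

Call $(x,z)\in\mathbb B$ *$k$-blind* if $|\langle x,e_i\rangle|\le\zeta p_Q$ for $k\le i\le Q$. In that case $\phi_i(x)=0$ for $i\ge k$, and $Bx$ lies in the span of $e_1,\dots,e_k$.

**Step 1.** Suppose that $S:\mathbb B\to\mathbb B$ has the form

$$S(x,z)=\big(Bx,\ \Psi(\phi_1(x),\dots,\phi_{Q-1}(x),z)\big),\tag{17}$$

where $\Psi$ is Borel and independent of the frame. We claim that, if $N+1\le Q$ and $d$ is large enough, there is a frame for which the output is $(N+1)$-blind with probability at least $3/4$.

Choose the frame uniformly at random. Run the method, but answer its $k$th query by (17) with $\phi_i(x)$ replaced by $0$ for all $i\ge k$. Regard the output as query $N+1$.

In this run, query $k$ depends only on the seed and on $e_1,\dots,e_{k-1}$. Given these, each $e_i$ with $i\ge k$ is uniform on the unit sphere of a space of dimension $d-k+1$. Its squared inner product with the query thus has expectation at most $1/(d-Q)$. By Chebyshev's inequality, query $k$ is $k$-blind for every $k\le N+1$, except on an event of probability at most

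$$\frac{Q^2}{(d-Q)\zeta^2p_Q^2}.$$

Outside this event, the modified run coincides with the true run. Choose $d$ so that the bound is at most $1/4$. Fubini's theorem then supplies the frame.

**Step 2.** We claim that $N+1\ge1/(2\varepsilon)$.

Take $Q=N+1$, $p_i=p=Q^{-1/2}$ and $S(x,z)=(Bx,0)$. This nonexpansive mapping belongs to $\mathcal S$. For a $Q$-blind point $(x,z)$, put

$$b_i=\langle Bx,e_i\rangle/p,\qquad y_i=\min\{1,\langle x,e_i\rangle/p\}.$$

Then $b_1=1$, $b_{i+1}\ge y_i-\zeta$ and $y_Q\le\zeta$. Hence $\sum_i(b_i-y_i)\ge1-Q\zeta=1/2$. As $b_i\le1$, we also have $p|b_i-y_i|\le|\langle Bx-x,e_i\rangle|$. The Cauchy–Schwarz inequality gives $\|Bx-x\|\ge1/(2Q)$, and the claim follows from Step 1.

**Step 3.** We construct a member of $\mathcal S$ adapted to the function $m$.

By the theorem of Benyamini and Sternfeld [2], the unit sphere of an infinite-dimensional normed space is a Lipschitz retract of the unit ball. Compose such a retraction for $Z\cong\ell^2$ with the metric projection $\pi$ onto the ball. We obtain a retraction $\mathcal R$ of $Z$ onto its unit sphere such that

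$$\|\mathcal Ry-\mathcal Ry'\|\le L\|\pi y-\pi y'\|\le L\|y-y'\|,$$

with an absolute constant $L\ge1$.

Put $G(z,a)=a\mathcal R(z/a)$ for $a>0$, and $G(z,0)=0$. For $0<a'\le a$ we have $\|\pi(z/a)-\pi(z/a')\|\le1-a'/a$. Consequently,

$$\|G(z,a)-G(z',a')\|\le L\|z-z'\|+(L+1)|a-a'|.\tag{18}$$

Let $\mu=1/(8L+12)$, and require $M_1\ge60L/\mu$. Let $J\ge1$ be the largest integer with $\mu^J>3L\varepsilon$. Put

$$n_j=m(20\mu^j),\qquad Q=n_1+\dots+n_J.$$

If $Q=0$, the integral in (16) vanishes and Step 2 suffices. Otherwise, split $\{1,\dots,Q\}$ into consecutive blocks of lengths $n_1\le\dots\le n_J$, omitting empty blocks. Set $p_i=\mu^j/\sqrt{n_j}$ on block $j$. These weights are nonincreasing and satisfy $\sum p_i^2\le1/2$.

Let $\alpha(x)=\|Bx-q\|$. This function is $1$-Lipschitz, and $\alpha(Bx)\le\alpha(x)$. Put $t_n(x)=\alpha(B^nx)/\alpha(x)\in[0,1]$, with $t_n(x)=0$ when $\alpha(x)=0$. Define

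$$S(x,z)=\big(Bx,\ -t_1(x)\,G(z,\alpha(x))\big).$$

Both components have squared norm at most $\sum p_i^2$, so $S$ maps $\mathbb B$ into itself. It has the form (17). Since $\mathcal R$ fixes the unit sphere, induction gives

$$S^n(x,z)=\big(B^nx,\ (-1)^nt_n(x)\,G(z,\alpha(x))\big).$$

In particular, $(q,0)$ is the unique fixed point.

To verify (1), note that the first $n$ frame coordinates of $B^nx$ are constant. Coordinate $i+n$ equals $p_{i+n}\phi^n(\langle x,e_i\rangle/p_i)$, where $\phi^n$ denotes the $n$th iterate.

If $i$ and $i+n$ lie in different blocks, then $p_{i+n}\le\mu p_i$. If both lie in block $j$, then $n<n_j$, and monotonicity gives $\beta_n>20\mu^j$. The squared weights of all such blocks sum to at most $2(\beta_n/20)^2$. Therefore, with $\varrho=\beta_n/10$,

$$\|B^nx-B^nx'\|\le\mu\|x-x'\|+\varrho,\qquad\alpha(B^nx)\le\mu\alpha(x)+\varrho.\tag{19}$$

Take $\xi=(x,z)$ and $\xi'=(x',z')$ at distance $r$, labelled so that $t:=t_n(x)\le t':=t_n(x')$. We have

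$$|t-t'|\,\alpha(x')\le t\,|\alpha(x)-\alpha(x')|+|\alpha(B^nx)-\alpha(B^nx')|.$$

Together with (18), this yields

$$\|S^n\xi-S^n\xi'\|\le(2L+2)\,t\,r+2\|B^nx-B^nx'\|.\tag{20}$$

Thus $S$ is Lipschitz.

If $t\le2\mu$, then (19) bounds the right side of (20) by $r/2+2\varrho$. If $t>2\mu$, then (19) forces $\alpha(B^nx)\le2\varrho$ and $\alpha(B^nx')\le2\varrho$. These are the norms of the second components, so $\|S^n\xi-S^n\xi'\|\le\mu r+5\varrho$. In both cases,

$$\|S^n\xi-S^n\xi'\|^2\le\tfrac14(r+\beta_n)^2\le r^2+\beta_n^2.$$

Hence $S\in\mathcal S$.

**Step 4.** We claim that $N+1>Q/2$ for the number $Q$ of Step 3.

Let $a=\alpha(x)>0$ and $u=\mathcal R(z/a)$. Then

$$2=\|\mathcal R(z/a)-\mathcal R(-u)\|\le L\|z+au\|/a.$$

Since $|a-\alpha(Bx)|\le\|x-Bx\|$, it follows that

$$\|x-Bx\|+\|z+\alpha(Bx)u\|\ge2a/L.$$

The two terms on the left are the norms of the components of $(x,z)-S(x,z)$. So the residual of $(x,z)$ is at least $\alpha(x)/L$.

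Suppose that $N+1\le Q/2$. The indices $i>N+1$ then include at least half of the last block. Every $(N+1)$-blind point therefore satisfies

$$\alpha(x)^2\ge\frac14\sum_{i>N+1}p_i^2\ge\frac{\mu^{2J}}8.$$

Its residual is at least $\mu^J/(3L)>\varepsilon$. By Step 1 this contradicts the success of the method, and the claim is proved.

Finally, $m$ is nonincreasing, and $20\mu^J\le M_1\varepsilon$ by the choice of $J$. Hence

$$Q\ln(1/\mu)\ge\int_{20\mu^J}^{20}m(t)\,\frac{dt}t\ge\int_{M_1\varepsilon}^1m(t)\,\frac{dt}t.$$

Combining this with Step 2 proves (16) for a sufficiently large absolute constant $M_1$. $\square$

Under the summability assumption of [12], one can take $\theta=0$ in Theorem 1 and absorb the last term of (5).

**Corollary 3.** *In Theorem 1, let $\theta=0$, and suppose that $\sum\gamma_n<\infty$ or that $\gamma_n\log n\to0$. Then the method uses at most*

$$M\Big(\frac D\varepsilon+\int_{\varepsilon/M}^Dm(t)\,\frac{dt}t\Big)\tag{21}$$

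*evaluations, where $M$ depends only on $\{\gamma_n\}$.*

*Proof.* If $\gamma_n\log n\to0$, choose $n_0$ such that $\gamma_n\log_2n\le\kappa/4$ for $n>n_0$. Then $g(\kappa/\Lambda)\le\max\{n_0,2^{\Lambda/4}\}$, so the last term in (5) is $O(D/\varepsilon)$.

Now suppose that $\sum\gamma_n<\infty$. For $n\ge2$, choose an integer $k\in[n/3,2n/3]$ minimizing $\gamma_k+\gamma_{n-k}$. Writing $S^n=S^kS^{n-k}$ shows that (2) also holds with

$$\gamma_n'=(1+\gamma_k)(1+\gamma_{n-k})-1=O(1/n),\qquad\beta_n'=(1+\gamma_k)\beta_{n-k}+\beta_k.$$

We leave the terms with $n=1$ unchanged. The function $m'$ associated with $\{\beta'_n\}$ satisfies $m'(t)\le3m(t/\Gamma)$, where $\Gamma=2+\sup_n\gamma_n$. The method does not use the sequences, so we may apply the first case to $\{\gamma'_n\}$ and $\{\beta'_n\}$. $\square$

Comparing the two theorems gives the optimal order in concrete classes.

**Corollary 4.** *Let $\{\beta_n\}$ be a nonincreasing null sequence and let $\sum\gamma_n<\infty$. Let $\mathcal N(\varepsilon)$ be the least number of evaluations with which a method can reach residual at most $\varepsilon$ for every $S:\mathbb B\to\mathbb B$ satisfying (2). As $\varepsilon\to0$, the following hold.*

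(i) *If $\beta_n=n^{-b}$ with $b>0$, then $\mathcal N(\varepsilon)\asymp\varepsilon^{-\max\{1,1/b\}}$.*

(ii) *$\mathcal N(\varepsilon)=O(1/\varepsilon)$ if and only if $\beta_n=O(1/n)$.*

(iii) *For the class of mappings whose powers beyond the $n_0$th are nonexpansive,*
$$\mathcal N(\varepsilon)\asymp\frac1\varepsilon+n_0\log\frac1\varepsilon,$$
*uniformly in $n_0$.*

*These assertions hold both for deterministic methods and for randomized methods with success probability at least $1/2$. They remain true for the smaller class (1) with $c_n=\beta_n^2$. When $b<1$, assertion* (i) *holds for every null sequence $\{\gamma_n\}$.*

*Proof.* Apply Theorem 2 and Corollary 3 with $D=2$. In (i) the integral has order $\varepsilon^{-1/b}$. For (ii), use

$$\int_\varepsilon^1m(t)\,\frac{dt}t\ge m(2\varepsilon)\ln2$$

and the equivalence of $m(t)=O(1/t)$ with $\beta_n=O(1/n)$. For (iii), take $\gamma_n=0$, with $\beta_n=2$ for $n\le n_0$ and $\beta_n=0$ afterwards. For the last assertion, use (5) with a fixed $\theta\in(0,1/2]$ such that $1+\theta\le1/b$. $\square$

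Our last result combines the bound (21) with strong convergence to a common solution.

**Corollary 5.** *Let $C$ be closed and convex, and let $A:C\to H$ be monotone and Lipschitz. Let $S:C\to C$ be uniformly continuous and satisfy (1), with known sequences and $\sum\gamma_n<\infty$. Suppose that $\Omega=F(S)\cap VI(C,A)$ is nonempty and bounded. Let $q$ be the metric projection of $x_0\in C$ onto $\Omega$, and put $\beta_n=\sqrt{c_n}$.*

*For $0<\varepsilon\le1$, the method of [12], followed by that of Theorem 1 with suitable initial trial lengths, produces points $x_\varepsilon$ such that*

$$\|Sx_\varepsilon-x_\varepsilon\|\le\varepsilon\qquad\text{and}\qquad\lim_{\varepsilon\to0}\|x_\varepsilon-q\|=0.$$

*The number of evaluations of $S$ needed for $x_\varepsilon$ is bounded by (21), with $M$ and $D$ independent of $\varepsilon$.*

*Proof.* Under these hypotheses, [12, Theorem 1] provides an iteration in $C$ that converges strongly to $q$. Its $n$th step evaluates $S^n$ once. Let $y_\varepsilon$ be its iterate number $\lceil\varepsilon^{-1/2}\rceil$, which costs $O(1/\varepsilon)$ evaluations. Since $Sq=q$ and the iterates are bounded, (2) gives a number $D\ge1$ with $\|S^ny_\varepsilon-y_\varepsilon\|\le D$ for all $n$ and $\varepsilon$.

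Pass to the sequences $\{\gamma_n'\}$ and $\{\beta_n'\}$ of Corollary 3. Run the method of Theorem 1 from $y_\varepsilon$ with $\theta=0$, but use the trial length $\ell=2^j+m_j+g_*$ at level $j$, in the notation of Step 6. Every trial now ends in a move, and the residual and cost bounds are unchanged. Let $x_\varepsilon$ be the output.

A move consists of at most two successive applications of powers $S^n$ with $n\ge\ell$, with an averaging between them. At level $j$, it therefore changes a distance $r$ from $q$ into at most

$$(1+\kappa/J)^2\big(r+2\kappa\varepsilon2^{j/4}\big).$$

By (8), there are at most $5J$ moves and $\sum_j\nu_j2^{j/4}=O(2^{J/4})$. Using (6), we conclude that

$$\|x_\varepsilon-q\|\le2\|y_\varepsilon-q\|+O\big(D^{1/4}\varepsilon^{3/4}\big)\to0.\qquad\square$$

The mappings of Theorem 2, together with $A=0$, satisfy all the hypotheses of Corollary 5. For nonincreasing $\{c_n\}$, its cost therefore cannot be improved uniformly over the class, except in the constants. The corollary gives no rate for $\|x_\varepsilon-q\|$ or for the residual of the variational inequality.

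## References

[1] J.-B. Baillon, Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert, C. R. Acad. Sci. Paris Sér. A, 280 (1975) 1511-1514.

[2] Y. Benyamini and Y. Sternfeld, Spheres in infinite-dimensional normed spaces are Lipschitz contractible, Proc. Amer. Math. Soc., 88 (1983) 439-445.

[3] M. Bravo, R. Cominetti and J. Lee, Minimax-optimal Halpern iterations for Lipschitz maps, arXiv:2601.15996 (2026).

[4] R. E. Bruck, A simple proof of the mean ergodic theorem for nonlinear contractions in Banach spaces, Israel J. Math., 32 (1979) 107-116.

[5] R. E. Bruck, T. Kuczumow and S. Reich, Convergence of iterates of asymptotically nonexpansive mappings in Banach spaces with the uniform Opial property, Colloq. Math., 65 (1993) 169-179.

[6] J. Diakonikolas, Pushing the complexity boundaries of fixed-point equations: adaptation to contraction and controlled expansion, arXiv:2506.17698 (2025).

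[7] C.-S. Ge, Strong convergence of iterative algorithms with variable coefficients for asymptotically strict pseudocontractive mappings in the intermediate sense and monotone mappings, Fixed Point Theory Appl., 2012 (2012), Article 68.

[8] K. Goebel and W. A. Kirk, A fixed point theorem for asymptotically nonexpansive mappings, Proc. Amer. Math. Soc., 35 (1972) 171-174.

[9] K. Goebel and W. A. Kirk, A fixed point theorem for transformations whose iterates have uniform Lipschitz constant, Studia Math., 47 (1973) 135-140.

[10] U. Kohlenbach and L. Leuştean, Asymptotically nonexpansive mappings in uniformly convex hyperbolic spaces, J. Eur. Math. Soc., 12 (2010) 71-92.

[11] F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett., 15 (2021) 405-418.

[12] E. Naraghirad, N.-C. Wong and J.-C. Yao, Strong convergence theorems by a hybrid extragradient-like approximation method for asymptotically nonexpansive mappings in the intermediate sense in Hilbert spaces, J. Inequal. Appl. (2011).

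[13] A. S. Nemirovsky and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[14] J. Park and E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, Proceedings of the 39th International Conference on Machine Learning, 2022.

[15] S. Sabach and S. Shtern, A first order method for solving convex bilevel optimization problems, SIAM J. Optim., 27 (2017) 640-660.

[16] D. R. Sahu, Fixed points of demicontinuous nearly Lipschitzian mappings in Banach spaces, Comment. Math. Univ. Carolin., 46 (2005) 653-666.

[17] D. R. Sahu, H.-K. Xu and J.-C. Yao, Asymptotically strict pseudocontractive mappings in the intermediate sense, Nonlinear Anal., 70 (2009) 3502-3511.

[18] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, Advances in Neural Information Processing Systems, 29 (2016).
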